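# Optimal Softmax Factorizations Lose Small Communities in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stolman, Levy, Seshadhri and Sharma found that softmax graph embeddings are poor at deciding whether two vertices share a small community. They showed that good embeddings exist but are unstable, and suggested that optimization cannot produce them. We prove that the loss function itself rejects these embeddings. Consider a block model with communities of constant size and $q$ noise edges per vertex. In every dimension, every near-minimizer of the softmax loss places at most an $O(qe^{-q})$ fraction of the vertices in a community pair with a member of their own block. For regular block models the fraction tends to zero, and we determine the optimal loss and the local geometry of all near-minimizers. This gives a rigorous separation on pairwise community labeling. On explicit models, neighborhood cosine similarity has precision $1$, while every near-optimal softmax factorization, of any dimension $d\ge\ln n$, has arbitrarily small precision.

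## 1 Introduction

A graph embedding assigns a vector to each vertex, and is trained so that dot products reflect proximity in the graph. A basic test of such an embedding is *pairwise community labeling*: given a vertex, retrieve the other members of its community. The relevant regime has a very large number of small communities, far more than the embedding has dimensions.

Stolman, Levy, Seshadhri and Sharma [SLSS22] ran this test on DeepWalk [PAS14] and related methods. The embeddings lost to a few classic graph features, even on simple stochastic block models. For direct factorizations, a rank bound explains the failure. For softmax factorizations no such bound is possible, since they can represent the communities perfectly in dimension $O(\log n)$. The explanation offered in [SLSS22] is that these representations break under small perturbations, so optimization is unlikely to find them.

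Instability does not tell us what training produces. It leaves open that a better optimizer, or more dimensions, would remove the problem. We therefore ask: *if the softmax loss is actually minimized, in as many dimensions as we like, does the embedding keep the communities?* We show that it does not.

### 1.1 Formal description of setting

Let $G$ be a graph on $[n]$ with random walk matrix $P$, where an isolated vertex stays put. Let $\pi_i$ be proportional to the degree of $i$, with $\sum_i\pi_i=1$. Fix a window size $T\ge1$ and put $M=(P+\dots+P^T)/T$. For $V\in\mathbb R^{d\times n}$ with columns $v_i$, define
$$\mathrm{nsm}(V)_{ij}=\frac{\exp(v_i\cdot v_j)}{\sum_k\exp(v_i\cdot v_k)},\qquad \mathcal L(V)=-\sum_{i,j}\pi_iM_{ij}\ln \mathrm{nsm}(V)_{ij}.$$
This is the cross-entropy objective of [SLSS22], with rows weighted by how often the walk visits them, as in DeepWalk. On regular graphs the weights are uniform. Let $\mathcal L_d^*$ be the infimum of $\mathcal L$ in dimension $d$. The natural scale of the loss is $\mathcal L(0)=\ln n$. We call $V$ *near-optimal* if $\mathcal L(V)\le\mathcal L_d^*+o(\ln n)$.

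**Block models:** The vertices are split into $N=n/b$ blocks of size $b\ge2$. Distinct vertices of a block are *blockmates*. The edges inside the blocks are arbitrary. Edges between blocks are called *noise*, and come in two versions.

- *Erdős–Rényi noise:* each pair in different blocks is joined independently with probability $q/n$. This covers the models of [SLSS22].
- *Regular noise:* a uniformly random $q$-regular graph with no edge inside a block, where $q\ge3$.

A *regular block model* has regular noise, and each block carries a copy of one connected vertex-transitive graph $H$ of degree $a$. The parameters $b,q,T,H$ stay fixed as $n\to\infty$.

**Labeling:** A vertex $i$ ranks the other vertices $j$ by $v_i\cdot v_j$. Its precision@$k$ is the fraction of the top $k$ that are its blockmates.

### 1.2 Main results

**No community structure at the optimum:** In every dimension, a near-optimal embedding gives polynomially small mutual probability to nearly all pairs of blockmates (Theorem 2.1). Unless the noise is very sparse, the good embeddings of [SLSS22] exceed the optimal loss by $\Omega(\ln n)$.

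**What is learned instead:** For regular block models we compute the optimal loss, and the distances between nearby vertices in every near-optimal embedding (Theorem 2.2). Both are governed by the top of the spectrum of an infinite tree of blocks.

**A separation from classic features:** When the noise degree is large enough, near-optimal embeddings rank noise neighbors above non-adjacent blockmates, however large the dimension. Counting common neighbors can solve the same instances almost perfectly (Theorem 2.3).

These results concern the model of [SLSS22], with one vector per vertex and the full softmax. We make no claim about separate context vectors, negative sampling, or runs that stop far from the optimum. The precision bounds are proved only for regular block models.

### 1.3 Related work

One line of work asks what low-dimensional embeddings can represent. It includes the lower bound for triangle-rich graphs [SSSG20], the exact factorizations that avoid it [CMST20], and recent work on retrieval models [BBKP26]. The last paper also notes that a correct embedding can have large softmax loss. Our obstruction is different, since it persists at $d=n$.

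A second line proves that DeepWalk and node2vec recover block models [ZT21, BBD21, DMW24, HB24]. Those theorems concern a few large communities, rather than $\Theta(n)$ small ones.

Several of our tools build on earlier ideas. Splitting the loss into attraction and repulsion follows Wang and Isola [WI20]. Lemma 3.4 is a Gaussian form of the first-moment entropy inequalities of Bowen [Bow10] and Backhausz and Szegedy [BS19]. Such inequalities show that almost eigenvectors of random graphs are Gaussian waves [BS19, DM26]. Austin [Aus25] uses log-determinant entropy to prove a counterpart of Lemma 3.5 for random unitary representations. We need versions for high-dimensional vectors on irregular graphs, and prove them directly. Gaussian waves have also served as local solutions of optimization problems [CGHV15, FM17].

## 2 Mathematical results and interpretation

Following [SLSS22], a pair $(i,j)$ is a *potential community pair* at strength $\varepsilon$ if both $\mathrm{nsm}(V)_{ij}$ and $\mathrm{nsm}(V)_{ji}$ are at least $\varepsilon$. Their construction achieves $\varepsilon=1/(2b)$ for all pairs of blockmates.

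Noise cannot pull apart vertices that it barely touches, and we measure this as follows. Consider symmetric weights $\omega_{ij}\in[0,1/2]$ on the noise edges with $\omega_i:=\sum_j\omega_{ij}\le1$. Let $\mathrm{def}(G)$ be the minimum of $\sum_i(1-\omega_i)$. Let $n_k$ count the vertices with exactly $k$ noise edges.

**Theorem 2.1.** *For either kind of noise and every $\eta>0$, there is $\delta>0$ such that the following holds with probability $1-o(1)$. For every $d$ and every $V\in\mathbb R^{d\times n}$ with $\mathcal L(V)\le\mathcal L^*_d+\delta\ln n$, at most*
$$2T\,\mathrm{def}(G)+\eta n$$
*vertices form a potential community pair at strength $n^{-\delta}$ with a blockmate. If $T=1$, their number is also at most $2n_0+n_1+\eta n$.*

For regular noise, the weights $1/q$ give $\mathrm{def}(G)=0$. The graph $G(n,q/n)$ has a cycle missing $(1+o_q(1))qe^{-q}n$ vertices [Fri86]. Putting weight $1/2$ on its noise edges gives $\mathrm{def}(G)=O(qe^{-q}n)$ for Erdős–Rényi noise with $q\ge1$. The main synthetic benchmark of [SLSS22] has $q\approx6$. For $T=1$ the bound there is $(2+q)e^{-q}$, or about 2% of the vertices.

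**The optimal embeddings:** Suppose $d/\ln n\to\alpha\in(0,\infty]$. Define
$$\varphi(t)=\max_{0\le r<1}\Big[rt+\frac\alpha2\ln(1-r^2)\Big],\qquad h(t)=1-t+\varphi(t),$$
with $\varphi=0$ if $\alpha=\infty$. For finite $\alpha$, the maximizer solves $t=\alpha r/(1-r^2)$. Thus $0\le\varphi'<1$, $0\le\varphi''\le1/\alpha$ and $\varphi(t)\le t^2/(2\alpha)$. The function $h$ decreases from $1$ and has a unique zero $t_0\ge1$.

Now take a regular block model. For $\theta>a$, let $R=(\theta I-A_H)^{-1}$, where $A_H$ is the adjacency matrix of $H$. Let $g$ be the common diagonal entry of $R$, and define $\zeta\in(0,1)$ by $\zeta/(1-\zeta^2)=g$. Choose $\theta$ to minimize $z=\theta+q\zeta$, and set
$$\rho=\frac z{a+q},\qquad\lambda=\frac{\rho+\dots+\rho^T}T,\qquad t_*=\min\Big(t_0,\frac{\alpha\lambda}{1-\lambda^2}\Big).$$
Put $\Phi_{ij}=(R^2)_{ij}/(R^2)_{ii}$ for blockmates, and $\Phi_{ij}=2\zeta/(1+\zeta^2)$ for noise edges. In both cases $\Phi_{ij}<1$.

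**Theorem 2.2.** *In a regular block model, with probability $1-o(1)$,*
$$\mathcal L^*_d=\big(1+\varphi(t_*)-\lambda t_*+o(1)\big)\ln n .$$
*Moreover, for every near-optimal $V$, all but $o(n)$ vertices $i$, and every blockmate or noise neighbor $j$ of $i$,*
$$\|v_i-v_j\|^2=\big(2t_*(1-\Phi_{ij})+o(1)\big)\ln n,$$
$$\sqrt{\mathrm{nsm}(V)_{ij}\,\mathrm{nsm}(V)_{ji}}=n^{-h(t_*)-t_*(1-\Phi_{ij})+o(1)}.$$

The normalized loss is $1+\frac\alpha2\ln(1-\lambda^2)$ for small $\alpha$, and $1-\lambda$ whenever $d\gg\ln n$. Further dimensions do not help at this scale.

**Community labeling:** The formula for $\Phi$ lets us compare rankings.

**Theorem 2.3.** *There are absolute constants $C,c>0$ with the following property. Take a regular block model with $q\ge Ca^2$, and let $\eta>0$. There is $\delta>0$ such that, with probability $1-o(1)$, for every $d\ge\ln n$ and every $V$ with $\mathcal L(V)\le\mathcal L_d^*+\delta\ln n$, all but $\eta n$ vertices satisfy the following for all $k\le q$.*

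*(a) Precision@$k$ is at most $a/k$.*

*(b) If $d\le c(q/\ln q)\ln n$, precision@$k$ is zero.*

*In contrast, suppose any two vertices of $H$ have at least two common neighbors. Then ranking by cosine similarity of neighborhoods has precision@$k$ equal to $1$ for all $k<b$, at all but $o(n)$ vertices.*

For example, let $H$ be the $m\times m$ rook's graph with $m\ge4$, and ask for all $k=b-1$ blockmates. Cosine similarity, one of the baseline features of [SLSS22], has precision $1$. Near-optimal embeddings have precision at most $2/(m+1)$.

### 2.1 Proof ideas

The loss is the sum of an attraction along edges and a repulsion between all pairs. A sharp inequality bounds the repulsion at a vertex by a function of one vector length. The vectors in question come from the embedding after its few dominant directions are removed.

On a random graph, the inner products of nearby vectors in such a system can be reproduced by a sparse Gram matrix. A sparse Gram matrix can in turn be converted into an embedding that attains the bound. So the softmax problem is equivalent to a local one, whose optimizers satisfy one linear equation per vertex.

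These equations already use all the freedom that a random graph allows. A potential community pair imposes an extra equation, namely that two vectors coincide. A dimension count shows that there is almost no room for it.

## 3 Reduction of the softmax loss to a local problem

Let $\mathcal G$ be the multigraph formed by the noise edges on the set of blocks. For every simple graph $F$ on the blocks,
$$\Pr[F\subseteq\mathcal G]\le(C_0/N)^{|E(F)|},\tag{1}$$
where $C_0$ depends on $b$ and $q$. This is immediate for Erdős–Rényi noise. Regular noise is a random pairing conditioned on an event of probability $\Omega(1)$. There, $f$ given pairs all occur with probability $\prod_{s=1}^f(qn-2s+1)^{-1}\le(2e/(qn))^f$, which gives (1).

We use these standard high-probability properties.

- **(G1)** $G$ has $\Theta(n)$ edges, $\sum_i\deg(i)^2=O(n)$, and maximum degree at most $\ln n$.
- **(G2)** For each fixed radius, all but $o(n)$ blocks have a tree as their neighborhood in $\mathcal G$.
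- **(G3)** Regular noise has spectral gap $\Omega(1)$ [Fri08].

Lemma 3.4 adds countably many further events of probability $1-o(1)$. By diagonalization, there are sets of graphs of probability $1-o(1)$ along which all these conditions eventually hold. We fix a sequence of graphs from these sets and argue deterministically.

If one of our theorems failed, there would be a near-optimal sequence of counterexamples. We may therefore pass to subsequences, and assume $d/\ln n\to\alpha\in[0,\infty]$. "Almost all" means all but $o(n)$. By (G1) and Cauchy–Schwarz, a set of size $o(n)$ has $\pi$-mass $o(1)$, and its neighborhood of any fixed radius has size $o(n)$.

A *system* gives each block a fixed number $m$ of slots, each holding a vector. It is *diffuse* if its Gram matrix $K$ has bounded diagonal and operator norm $o(n)$. Equivalently, the vectors are bounded, and any unit vector has inner product $o(1)$ with almost all of them. A *field* $W=(w_i)$ is a system with one slot per vertex. Linear combinations of nearby vectors of a diffuse field, with coefficients of bounded absolute sum, again form a diffuse system.

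### 3.1 From embeddings to fields and back

Put $\ell_i=-\ln\mathrm{nsm}(V)_{ii}\ge0$ and $\mathcal E(V)=\frac12\sum_{i,j}\pi_iM_{ij}\|v_i-v_j\|^2$. Then
$$\mathrm{nsm}(V)_{ij}\,\mathrm{nsm}(V)_{ji}=e^{-\ell_i-\ell_j-\|v_i-v_j\|^2}.\tag{2}$$
Since $\pi_iM_{ij}$ is symmetric,
$$\mathcal L(V)=\sum_i\pi_i\ell_i+\mathcal E(V).\tag{3}$$

**Lemma 3.1.** *Let $S\subseteq[n]$ be nonempty, and let $\sigma^2$ be the mean squared distance of $(v_i)_{i\in S}$ from their mean. For $0\le r<1$,*
$$\frac1{|S|}\sum_{i\in S}\ell_i\ge\ln|S|-(1-r)\sigma^2+\frac d2\ln(1-r^2).$$

*Proof.* Let $u_i$ be $v_i$ minus the mean, and put $f(x)=\sum_{i\in S}e^{-\ell_i/2-\|x-u_i\|^2}$ on $\mathbb R^d$. By (2) and AM–GM,
$$\int f^2=(\pi/2)^{d/2}\sum_{i,j\in S}\sqrt{\mathrm{nsm}(V)_{ij}\,\mathrm{nsm}(V)_{ji}}\le(\pi/2)^{d/2}|S|.$$
Apply Cauchy–Schwarz to $f$ and $e^{-s\|x\|^2}$, with $s=(1-r)/(1+r)$. Evaluating the Gaussian integrals gives
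$$\Big(\sum_{i\in S}e^{-\ell_i/2-(1-r)\|u_i\|^2/2}\Big)^2\le|S|\,(1-r^2)^{-d/2}.$$
Now apply AM–GM to the sum. ∎

**The field of an embedding:** Let $x_i=v_i/\sqrt{\ln n}$, and let $\Lambda\le\ln\ln n$ be an integer tending to infinity. The Gaussian kernel is positive semidefinite, so there are vectors $y_i$ with
$$y_i\cdot y_j=\Lambda^2\exp\big(-\|x_i-x_j\|^2/(2\Lambda^2)\big).$$
We have $\|y_i-y_j\|\le\|x_i-x_j\|$, with equality up to $o(1)$ whenever the left side is bounded.

Write $y_i=y_i'+w_i^\circ$, where $y_i'$ is the projection onto the top $\Lambda^3$ eigenvectors of $\sum_iy_iy_i^\top$. The Gram matrix of the $w_i^\circ$ has norm at most $n\Lambda^2/\Lambda^3=o(n)$.

If $\alpha>0$, let $w_i$ be the projection of $w_i^\circ$ onto the ball $\|w\|^2\le t_0$. If $\alpha=0$, choose $\Lambda$ with $d\ln\Lambda=o(\ln n)$ and let $w_i=w_i^\circ/\Lambda$. In both cases $W$ is diffuse, and $\|w_i-w_j\|\le\|x_i-x_j\|$.

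**Lemma 3.2.** *If $\alpha>0$, almost all $i$ satisfy $\ell_i\ge(h(\|w_i\|^2)-o(1))\ln n$. If $\alpha=0$, almost all $i$ satisfy $\|w_i\|\ge1/2$ or $\ell_i\ge\frac12\ln n$.*

*Proof.* Split the vertices into cells on which both $y_i'$ and $\|w_i^\circ\|^2$ vary by at most $1/\Lambda$. This needs only $\Lambda^{O(\Lambda^3)}=n^{o(1)}$ cells.

Let $\alpha>0$. The claim is trivial when $\|w_i\|^2=t_0$, so consider a cell containing a vertex with $\|w_i^\circ\|^2=t<t_0$. On any subset of this cell, the $y_i$ have bounded diameter and variance at most $t+o(1)$. Variance is determined by pairwise distances, so the same holds for the $x_i$.

Fix $\varepsilon>0$, and let $S$ consist of the vertices of the cell with $\ell_i<(h(t)-\varepsilon)\ln n$. Apply Lemma 3.1 with the $r$ that defines $\varphi(t)$, taking $r=0$ if $\alpha=\infty$. It gives $|S|\le n^{1-\varepsilon+o(1)}$. Sum over the cells, and let $\varepsilon\to0$ slowly.

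If $\alpha=0$, the $x_i$ have diameter $O(\Lambda)$ on any cell that contains a vertex with $\|w_i\|<1/2$. The same argument applies with $r=1-\Lambda^{-3}$. ∎

For $\alpha>0$ and a field in the ball, with Gram matrix $K$, define
$$J(W)=J(K)=\sum_i\pi_ih(K_{ii})+\mathcal E(W)=1+\sum_i\pi_i\varphi(K_{ii})-\sum_{i,j}\pi_iM_{ij}K_{ij}.$$
By (3) and Lemma 3.2, the field of $V$ satisfies
$$\mathcal L(V)\ge(J(W)-o(1))\ln n.\tag{4}$$

**Lemma 3.3.** *Let $\alpha>0$. Suppose $K\succeq0$ has diagonal entries $t_i\le t_0$ and at most $n^{o(1)}$ nonzero entries in each row. Then $\mathcal L_d^*\le(J(K)+o(1))\ln n$.*

*Proof.* Take $d-1$ independent samples from $\mathcal N(0,K)$, which give each vertex a vector in $\mathbb R^{d-1}$. Rescale it to a vector $u_i$ of squared length $t_i\ln n$. By the law of large numbers, $\mathbb E\,u_i\cdot u_j=(K_{ij}+o(1))\ln n$ uniformly.

Set $v_i=(u_i,\ s-\varphi(t_i)\ln n/(2s))$ and let $s\to\infty$. The distances converge to those of the $u_i$, and
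$$e^{\ell_i}\to\sum_ke^{u_i\cdot u_k}\,n^{-t_i+\varphi(t_i)/2-\varphi(t_k)/2}.$$
Since $u_i\cdot u_k\le\frac12(t_i+t_k)\ln n$, every term is at most $n^{(h(t_i)-h(t_k))/2}\le n^{h(t_i)}$.

If $K_{ik}=0$, then $u_i$ and $u_k$ are independent and uniform on their spheres. Their cosine has density $O(\sqrt d)(1-r^2)^{(d-4)/2}$, so
$$\mathbb E\,e^{u_i\cdot u_k}\le n^{\varphi(\sqrt{t_it_k})+o(1)}\le n^{\varphi(t_i)/2+\varphi(t_k)/2+o(1)}.$$
The second step uses that $\varphi$ is nondecreasing and convex. For $\alpha=\infty$, the first step follows from the subgaussian bound $\exp(O(\ln^2n/d))$.

Hence each term with $K_{ik}=0$ has expectation at most $n^{h(t_i)-1+o(1)}$, and $\mathbb E\,e^{\ell_i}\le n^{h(t_i)+o(1)}$. Jensen's inequality and (3) finish the proof. ∎

### 3.2 Diffuse fields are local

Let $F$ be a spanning simple subgraph of $\mathcal G$, and let $\Gamma$ be a positive definite matrix indexed by slots. Write $\Gamma_B$ and $\Gamma_{BB'}$ for its principal submatrices on one block and on two blocks. Define the Bethe log-determinant
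$$\mathcal B_F(\Gamma)=\sum_B(1-\deg_FB)\ln\det\Gamma_B+\sum_{BB'\in F}\ln\det\Gamma_{BB'}.$$

**Lemma 3.4.** *If $\Gamma$ is diffuse and $\Gamma\succeq cI$ for a constant $c>0$, then $\ln\det\Gamma\le\mathcal B_F(\Gamma)+o(n)$. Both $\Gamma$ and $F$ may depend on $G$.*

*Proof.* A change of basis within a block shifts both sides equally. After changing $c$, we may therefore assume $\Gamma_B=I$ for every $B$. We take $c$ rational.

Let $\mathcal S$ be the compact set of $2m\times2m$ matrices $S\succeq cI$ whose two diagonal blocks are $I$. Fix a rational $\varepsilon>0$ and an integer $k$. Choose a finite set $\mathcal S_0\subseteq\mathcal S$ such that each $S\in\mathcal S$ has some $S_0\in\mathcal S_0$ with $\mathrm{KL}(\mathcal N(0,S)\,\|\,\mathcal N(0,S_0))\le\varepsilon$.

Average the densities of $\mathcal N(0,S_0)^{\otimes k}$, relative to the standard Gaussian measure, over $S_0\in\mathcal S_0$. Truncate the average at a large constant and call it $\kappa$. This function is bounded and continuous, with standard Gaussian mean at most $1$. We have $\mathrm{KL}(\mathcal N(0,S)\,\|\,\mathcal N(0,I))=-\frac12\ln\det S$. So, for a high enough truncation level,
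$$\mathbb E_{\mathcal N(0,S)^{\otimes k}}\ln\kappa\ge-\tfrac k2\ln\det S-k\varepsilon-\ln|\mathcal S_0|-1\qquad(S\in\mathcal S).\tag{5}$$

For $X=(X_B)$ with $X_B\in\mathbb R^{m\times k}$, put
$$\Psi(X)=\sum_{\substack{B<B'\\ \text{adjacent}}}\ln\big(1+\kappa(X_B,X_{B'})\big)-\frac{C_0}N\sum_{B<B'}\kappa(X_B,X_{B'}).$$
Expanding the product and using (1) gives $\mathbb E_G\,e^{\Psi(X)}\le1$ for every $X$. Let $\gamma$ be the standard Gaussian law of $X$. By Markov's inequality, $\int e^\Psi d\gamma\le e^N$ with probability at least $1-e^{-N}$. These are the countably many events promised above, and they do not involve $\Gamma$ or $F$.

Let $\nu=\mathcal N(0,\Gamma)^{\otimes k}$. The Gibbs variational principle gives
$$\mathbb E_\nu\Psi\le\mathrm{KL}(\nu\|\gamma)+N=-\tfrac k2\ln\det\Gamma+N.$$
The squared entries of $\Gamma$ sum to at most $\|\Gamma\|\operatorname{tr}\Gamma=o(N^2)$. Thus all but $o(N^2)$ pairs of blocks have cross-covariance $o(1)$, and the subtracted term in $\Psi$ has $\nu$-mean at most $(C_0+o(1))N$.

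In the first sum, keep only the edges of $F$ and apply (5). After dividing by $k/2$, we obtain
$$\ln\det\Gamma\le\sum_{BB'\in F}\ln\det\Gamma_{BB'}+O\Big(\varepsilon+\frac{1+\ln|\mathcal S_0|}k\Big)n+o(n).$$
Let $n\to\infty$, then $k\to\infty$, and then $\varepsilon\to0$. ∎

A *patch* is a connected set of at most $\ln\ln n$ blocks whose $T$-neighborhood in $\mathcal G$ induces a tree. A matrix is *local* if it is a finite sum of terms $xx^\top$, with each $x$ supported on a patch. By (G1), a local matrix has $n^{o(1)}$ nonzero entries in each row.

**Lemma 3.5.** *Let $K$ be the Gram matrix of a diffuse field with $K_{ii}\le t_0$. There is a local $K'$ with $K'_{ii}\le t_0$ such that, for almost all $i$, we have $K'_{ij}=K_{ij}+o(1)$ for all $j$ whose block is within distance $T$ of the block of $i$.*

*Proof.* The first two steps apply to any diffuse system with Gram matrix $K$.

*Step 1: a positivity statement.* Suppose $F$ has bounded degree and girth tending to infinity. Let $L$ be symmetric with bounded entries, supported on pairs of slots in equal or $F$-adjacent blocks. Suppose its lift $\tilde L$ to the universal cover of $F$ satisfies $\tilde L\succeq\eta I$, for a constant $\eta>0$. We claim that
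$$\langle L,K\rangle\ge-o(n).\tag{6}$$

Let $\Sigma^\circ$ record the entries of $\tilde L^{-1}$ on equal or adjacent blocks. Then
$$\nabla\mathcal B_F(\Sigma^\circ)=L,\qquad\mathcal B_F(\Sigma^\circ)=-\sum_s(\ln\tilde L)_{ss},\tag{7}$$
where the sum takes one lift of each slot.

For the first identity, the gradient is
$$\sum_B(1-\deg_FB)(\Sigma_B^\circ)^{-1}+\sum_{BB'\in F}(\Sigma^\circ_{BB'})^{-1},$$
with each term padded by zeros. This is the formula for the inverse covariance of a Gaussian Markov field on a finite tree [Lau96, Ch. 5]. Apply it to the star around a lifted block. The inverse covariance on that star is a Schur complement of $\tilde L$, and it agrees with $\tilde L$ on the rows of the central block. This proves the first identity.

For the second, use $L_t=(1-t)I+tL$ and the corresponding $\Sigma_t^\circ$. Both sides vanish at $t=0$. Since $\langle L_t,\Sigma_t^\circ\rangle=mN$ is constant, the first identity shows that the left side has derivative $-\langle L-I,\Sigma^\circ_t\rangle$. The right side has the same derivative.

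Now let $\Sigma=f(L)$, where $f(x)=1/\max(x,\eta)$. Its spectrum lies in a fixed compact subset of $(0,\infty)$. Approximate $f$ and $\ln f$ uniformly by polynomials. Since the girth diverges, $\Sigma=\Sigma^\circ+o(1)$ uniformly on the recorded entries. By (7), also $\ln\det\Sigma=\mathcal B_F(\Sigma^\circ)+o(n)$.

For fixed $s\in(0,1)$, Lemma 3.4 and Taylor's formula give
$$\ln\det\Sigma\le\ln\det(\Sigma+sK)\le\mathcal B_F(\Sigma^\circ)+s\langle L,K\rangle+O(s^2n)+o(n).$$
Letting $s\to0$ proves (6).

*Step 2: adjacent blocks.* Call two slots *near* if their blocks are equal or adjacent. We claim that some local matrix has $\ell_1$ distance $o(n)$ from $K$ on the near pairs.

Otherwise we can separate $K$ from the convex cone of local matrices. This gives a constant $\varepsilon>0$ and a symmetric $Q$, supported on near pairs with entries in $[-1,1]$. It is positive semidefinite on every patch, and $\langle Q,K\rangle\le-\varepsilon n$.

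Discard the blocks of degree above a large constant $D$. Also discard those whose $g_n$-neighborhood is not a tree, where $g_n\to\infty$ slowly. Set the corresponding rows and columns of $Q$ to zero. By (G1) and (G2), we still have $\langle Q,K\rangle\le-\varepsilon n/2$. Let $F$ consist of the edges between the remaining blocks. For some $R_n\to\infty$, the $F$-balls of radius $R_n$ around these blocks are patches.

Root each tree of the cover of $F$, and cut it at every $R_n$-th level with a random offset. The lift $\tilde Q$ is positive semidefinite on each piece, and each edge is cut with probability $1/R_n$. Averaging gives $\tilde Q\succeq-O(1/R_n)I$. So (6) applies to $L=Q+2\eta I$, which is a contradiction for small $\eta$.

*Step 3: distance $T$.* Fix a large $m$. Give each block a copy of $w_j$ for every vertex $j$ within block distance $T$, provided there are at most $m$ such vertices. The other blocks hold only their own vectors, and unused slots hold zero. Apply Step 2 to this system.

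Copies of the same vector in adjacent blocks have distance zero. Apart from $o(n)$ exceptions, they have distance $o(1)$ in the local approximation. Follow the copies along shortest paths, and restrict the local matrix to the original slots. This gives the required estimates outside a fraction of the vertices which, by (G1), tends to zero with $m$.

Let $m\to\infty$ slowly. Finally, scale down each row and column whose diagonal entry exceeds $t_0$. This preserves locality and the estimates. ∎

In Lemma 3.5 we have $J(K')=J(K)+o(1)$. Combining this with Lemma 3.3 and (4) completes the reduction.

**Corollary 3.6.** *Let $\alpha>0$, and let $W$ be the field of a near-optimal $V$. Then $\mathcal L(V)=(J(W)+o(1))\ln n$. Moreover, $J(W)\le J(W')+o(1)$ for every diffuse field $W'$ in the ball $\|w\|^2\le t_0$.*

## 4 Proof of the loss of community structure

We prove Theorem 2.1. Let $V$ be near-optimal, with field $W$.

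**Lemma 4.1.** *There are bounded scalars $u_i$ such that $(MW)_i=u_iw_i+o(1)$ for almost all $i$. Here $(MW)_i=\sum_jM_{ij}w_j$.*

*Proof.* Isolated vertices satisfy the claim with $u_i=1$. Every other vertex has $\pi_i=\Omega(1/n)$.

If $\alpha=0$, then $\mathcal E(W)\le\mathcal L(V)/(\Lambda^2\ln n)=o(1)$, so $u_i=1$ works.

If $\alpha>0$, let $w_i'$ be the projection onto the ball of
$$w_i+\varepsilon\big((MW)_i-\varphi'(\|w_i\|^2)w_i\big).$$
This is a projected gradient step for $J$ in $L^2(\pi)$, where the gradient has a bounded Lipschitz constant. For a small constant $\varepsilon$, it lowers $J$ by $\Omega(\sum_i\pi_i\|w_i'-w_i\|^2)$. The field $W'$ is diffuse, so Corollary 3.6 forces $w_i'=w_i+o(1)$ for almost all $i$. The projection multiplies by a scalar bounded away from zero, and the claim follows. ∎

*Proof of Theorem 2.1.* Suppose blockmates $i,j$ form a potential community pair at strength $n^{-o(1)}$. By (2), $\ell_i=o(\ln n)$ and $\|w_i-w_j\|=o(1)$. Since $h(t)\ge1-t$, Lemma 3.2 gives $\|w_i\|\ge1/2$ with $o(n)$ exceptions. Call the remaining such vertices $i$ *glued*. We must bound their number.

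*Passing to a limit.* Root $\mathcal G$ at a uniformly random block $B$. Decorate it with the edges of $G$, the inner products of $W$, the scalars $u_i$, optimal weights $\omega$, and the set of glued vertices. Along a subsequence, the decorated neighborhoods of every fixed radius converge in distribution.

The limit is a random decorated tree that obeys the mass transport principle [AL07]. That is, an expected sum over the noise edges $ij$ with $i\in B$ is unchanged when $i$ and $j$ are exchanged in the summand. In the limit, $(MW)_i=u_iw_i$ holds exactly. Every glued vertex has the same nonzero vector as one of its blockmates.

Define
$$Z_i=\mathrm{span}\{(P^tW)_i:0\le t<T\},\qquad Z_B=\sum_{i\in B}Z_i,$$
and put $r_i=\dim Z_i\le T$ and $c_{ij}=\dim(Z_i\cap Z_j)$. Below, $i$ ranges over $B$ and $j$ ranges over the noise neighbors of $i$. Let $U_B=Z_B+\sum_{i,j}Z_j$. We bound $\dim U_B$ from both sides.

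*Lower bound.* In the finite graph, let each block of degree at most $D$ hold the vectors that span $U_B$, and let the other blocks hold zeros. Let $K$ be the Gram matrix, and let $F$ join adjacent blocks of degree at most $D$. Lemma 3.4 gives $\mathcal B_F(I+K/\varepsilon)\ge-o(n)$.

Divide by $N$ and pass to the limit. Then divide by $\ln(1/\varepsilon)$ and let $\varepsilon\to0$. By dominated convergence, each log-determinant becomes a rank. Letting $D\to\infty$, we obtain
$$\mathbb E\dim U_B\ge\tfrac12\,\mathbb E\sum_{B'\sim B}\dim(U_B\cap U_{B'}).$$
If the edge $ij$ joins $B$ to $B'$, the intersection contains $Z_i+Z_j$, which has dimension $r_i+r_j-c_{ij}$. By mass transport,
$$\mathbb E\dim U_B\ge\mathbb E\sum_{i,j}\big(r_j-\tfrac12c_{ij}\big).\tag{8}$$

*Upper bound.* The equation $(MW)_i=u_iw_i$ says that $(P^TW)_i\in Z_i$. So for each $t<T$, the sum of $(P^tW)_k$ over all neighbors $k$ of $i$ lies in $Z_i$. Removing the neighbors inside $B$ gives $\sum_j(P^tW)_j\in Z_B$.

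For each $i$, we can therefore omit any one of the spaces $Z_j$ from $U_B$. Each remaining one adds at most $r_j-c_{ij}$ dimensions to $Z_B$. With an empty maximum read as zero,
$$\dim U_B\le\dim Z_B+\sum_i\Big[\sum_j(r_j-c_{ij})-\max_j(r_j-c_{ij})\Big].\tag{9}$$

*The count.* Combine (8) and (9), and then use $\sum_j\omega_{ij}\le1$ and $\omega_{ij}\le1/2$:
$$\mathbb E\dim Z_B\ge\mathbb E\sum_i\Big[\max_j(r_j-c_{ij})+\tfrac12\sum_jc_{ij}\Big]\ge\mathbb E\sum_{i,j}\omega_{ij}r_j.\tag{10}$$
By mass transport, the right side equals $\mathbb E\sum_i\omega_ir_i$.

If $k\ge2$ blockmates share a nonzero vector, the sum of their spaces loses at least $k-1\ge k/2$ dimensions. So $B$ has at most $2(\sum_ir_i-\dim Z_B)$ glued vertices. By (10), their expected number is at most $2T\,\mathbb E\sum_i(1-\omega_i)$. This proves the first bound.

*The case $T=1$.* We claim that $r_i=r_j$ on every edge of the limit. For $\alpha=0$, this follows from $\mathcal E(W)=o(1)$. For $\alpha>0$, we show that non-isolated vertices have nonzero vectors.

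If not, (G1) provides $\Omega(n)$ disjoint edges $ij$, with endpoints of bounded degree, such that $w_i=o(1)$. Take a new orthogonal unit vector $e$ for each such edge. Replace $w_i$ by $\varepsilon e$, and $w_j$ by $\sqrt{1-\varepsilon^4/t_0}\,w_j+\varepsilon^2e$. The field stays diffuse and inside the ball. The new coordinates lower $J$ by $\Omega(\varepsilon^3)$ through these edges, while all other changes total $O(\varepsilon^4)+o(1)$. This contradicts Corollary 3.6.

Inequality (10) did not use the symmetry of $\omega$. We may thus take $\omega_{ij}=1/\max(2,m_i)$, where $m_i$ is the noise degree of $i$. The right side becomes $\mathbb E\sum_ir_i\min(1,m_i/2)$. Hence there are at most $2n_0+n_1+o(n)$ glued vertices. ∎

## 5 Proofs for regular block models

### 5.1 The tree of blocks

As $\theta\downarrow a$, we have $1/g=b(\theta-a)+O((\theta-a)^2)$. So $z$ starts at $a+q$ with slope $1-qb/2<0$. It also tends to infinity with $\theta$. Its minimum is therefore interior, and $\rho<1$. For any vertex $o$ of $H$, the condition $dz/d\theta=0$ reads
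$$q(1-\zeta^2)^2(R^2)_{oo}=1+\zeta^2.\tag{11}$$

Let $\mathbb T$ be the infinite graph made of copies of $H$, with $q$ noise edges at each vertex, whose block graph is a tree. It is vertex-transitive. We write $A$ for the adjacency operator of $\mathbb T$ or of $G$. Spectral radii of such free products are classical [Woe00], but we need an explicit sum of squares.

Root $\mathbb T$ at a block $B_0$. For any other block $B$, let $op$ be the edge to its parent, with $o\in B$. Using $1/g=1/\zeta-\zeta$, direct expansion shows that every finitely supported $x$ satisfies
$$\langle x,(z-A)x\rangle=\|x_{B_0}\|_{R^{-1}}^2+\sum_{B\ne B_0}\Big[\frac{(x_o-\zeta x_p)^2}\zeta+\Big\|x_B-\frac{x_o}gRe_o\Big\|^2_{R^{-1}}\Big],\tag{12}$$
where $\|u\|^2_{R^{-1}}=u^\top R^{-1}u$. Since $A$ has nonnegative entries, $\|A\|\le z$ on $\mathbb T$.

Conversely, take $x=1$ on $B_0$ and extend it to depth $k$ so that the brackets vanish. The sum of $x_o^2$ over a level is multiplied at each step by $\zeta^2(q(R^2)_{oo}/g^2-1)$, which is $1$ by (11). So $\|x\|^2=\Omega(k)$ while (12) stays bounded. Hence $z$ lies in the spectrum.

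### 5.2 Proof of Theorem 2.2

*The optimal loss.* Let $J_*=1+\varphi(t_*)-\lambda t_*$. All vertices of $\mathbb T$ have the same spectral measure, and its support contains $z$. For each $\varepsilon>0$, there is thus a polynomial $p$ such that, on $\mathbb T$,
$$(p(A)^2)_{ii}=t_*,\qquad (Mp(A)^2)_{ii}\ge(\lambda-\varepsilon)t_*.$$
Form $p(A)^2$ on $G$. Set to zero the rows and columns of the $o(n)$ vertices whose neighborhoods differ from those of $\mathbb T$. Lemma 3.3 then gives $\mathcal L_d^*\le(J_*+o(1))\ln n$.

Now let $V$ be near-optimal, with field $W$, and let $K'=\sum xx^\top$ be given by Lemma 3.5. Each $x$ lives on a patch, so we may regard it as a function on $\mathbb T$. There, $\|A\|\le z$ implies $\lambda-M\succeq(z-A)/(T(a+q))$. Therefore
$$J(K')\ge1+\frac1n\sum_i\big[\varphi(K'_{ii})-\lambda K'_{ii}\big]+\frac{\langle z-A,K'\rangle}{T(a+q)n}\ge J_*.$$
Here we used that $t_*$ is the unique minimizer of $\varphi(t)-\lambda t$ on $[0,t_0]$. Together with Corollary 3.6, this proves the formula for $\mathcal L_d^*$. It also shows that
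$$K'_{ii}=t_*+o(1)\ \text{ for almost all }i,\qquad\langle z-A,K'\rangle=o(n).\tag{13}$$

*Inner products.* Realize $K'$ by the vectors $w_i'=(x_i)_x$. For a noise edge $ij$, define the *message* $\psi_{j\to i}=w'_j-\zeta w'_i$, and let $s_i=\sum_j\psi_{j\to i}$.

Fix one coordinate $x$. By (12), the messages from children to parents have total squared size at most $\zeta\langle x,(z-A)x\rangle$. Of any two messages entering a block, at least one comes from a child. Apply Cauchy–Schwarz, first over blocks and then over $x$:
$$\sum_B\ \sum_{e\ne f\text{ entering }B}|\psi_e\cdot\psi_f|=O\Big(\sqrt{\operatorname{tr}K'\cdot\langle z-A,K'\rangle}\Big)=o(n).$$
So the messages entering almost every block are nearly orthogonal.

Next, $\sum_x\|(z-A)x\|^2\le2z\langle z-A,K'\rangle=o(n)$. On a block $B$, we have $((z-A)W')_B=R^{-1}W'_B-s_B$. For almost all blocks, it follows that
$$W_B'=Rs_B+o(1),\qquad K'_B=R\,\mathrm{diag}(\|s_i\|^2)\,R+o(1).$$
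The matrix with entries $(R_{ij})^2$ is positive definite by the Schur product theorem, and its rows sum to $(R^2)_{oo}$. So (13) forces $\|s_i\|^2=t_*/(R^2)_{oo}+o(1)$. This gives $K'_{ij}=t_*\Phi_{ij}+o(1)$ for blockmates.

For a noise edge, $w'_i\cdot\psi_{j\to i}=g\|\psi_{j\to i}\|^2+o(1)$. Also $\psi_{i\to j}=(1-\zeta^2)w_i'-\zeta\psi_{j\to i}$, so $\psi_{i\to j}\cdot\psi_{j\to i}=o(1)$. Expanding gives $(1+\zeta^2)K'_{ij}=2\zeta t_*+o(1)$, which is again $K'_{ij}=t_*\Phi_{ij}+o(1)$. By Lemma 3.5, all these estimates hold for $W$.

*Returning to the embedding.* In the notation of §3.1,
$$\mathcal E(V)/\ln n\ge\mathcal E(y')+\mathcal E(w^\circ)\ge\mathcal E(w^\circ)\ge\mathcal E(W).$$
Since (4) is tight, so are these inequalities and Lemma 3.2. Thus $\mathcal E(y')=o(1)$, and by (G3) almost all $y_i'$ are within $o(1)$ of a single vector.

Write $w_i^\circ=\mu_iw_i$ with $\mu_i\ge1$. Then
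$$\|w_i^\circ-w_j^\circ\|^2\ge2\mu_i\mu_j\big(\|w_i\|\|w_j\|-w_i\cdot w_j\big).$$
On almost all noise edges, the left side is $2t_*(1-\Phi_{ij})+o(1)$. Since $\Phi_{ij}<1$, this forces $\mu_i=1+o(1)$.

We conclude that there is a set $\mathcal U$ of almost all vertices such that, for all $i,k\in\mathcal U$,
$$\frac{\|v_i-v_k\|^2}{\ln n}=2t_*-2w_i\cdot w_k+o(1),\qquad\frac{\ell_i}{\ln n}=h(t_*)+o(1).\tag{14}$$
With (2), this proves the theorem. ∎

### 5.3 Proof of Theorem 2.3

*Estimating $\Phi$.* Since $(R^2)_{oo}\ge g^2$, equation (11) gives $\zeta^2\le1/(q-1)$. For large $C$, it follows that $\theta\ge1/g\ge\sqrt q/2\ge2a$. The entries of $A_H^k$ are at most $a^{k-1}$ for $k\ge1$, so the Neumann series gives
$$\theta g=1+O(a/q),\qquad\theta^2(R^2)_{ij}=\mathbf 1_{i=j}+2(A_H)_{ij}/\theta+O(a/q).$$
By (11), both $\theta$ and $1/\zeta$ equal $\sqrt q\,(1+O(a/q))$. Up to errors $O(1/\sqrt{Cq})$, we therefore have:

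- $\rho=2/\sqrt q$;
- $\Phi_{ij}=2/\sqrt q$ on edges of either kind;
- $\Phi_{ij}=0$ for non-adjacent blockmates.

*Controlling the lengths.* Put $\beta_i=\|v_i\|^2/(2\ln n)$. By (14), for $i,k\in\mathcal U$,
$$v_i\cdot v_k/\ln n=\beta_i+\beta_k-t_*+w_i\cdot w_k+o(1).\tag{15}$$
Let $S$ consist of the $\varepsilon_nn$ vertices of $\mathcal U$ with the largest $\beta_k$, where $\varepsilon_n\to0$ slowly. Let $\bar\beta=\min_{k\in S}\beta_k$.

Since $W$ is diffuse, each $i\in\mathcal U$ has $w_i\cdot w_k=o(1)$ for at least half of the $k\in S$. Keeping only these terms of the softmax denominator gives
$$\ell_i/\ln n\ge1+\bar\beta-\beta_i-t_*-o(1).$$
Comparing with (14), we get $\bar\beta-\beta_i\le\varphi(t_*)+o(1)$. Remove $S$ from $\mathcal U$. The remaining $\beta_i$ lie in an interval of length $\varphi(t_*)+o(1)$. For large $C$,
$$\varphi(t_*)\le\frac{t_*^2}{2\alpha}\le\frac{t_*\rho}{2(1-\rho^2)}\le\frac{1.1\,t_*}{\sqrt q}.\tag{16}$$

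*Part (a).* For almost all $i$, each noise neighbor $k$ has $w_i\cdot w_k\ge1.9\,t_*/\sqrt q$. Each non-adjacent blockmate $j$ has $w_i\cdot w_j\le0.1\,t_*/\sqrt q$. By (15) and (16), all $q$ noise neighbors outrank every non-adjacent blockmate. So the top $q$ positions contain at most $a$ blockmates.

*Part (b).* Center the vectors $(v_i)_{i\in\mathcal U}$ at their mean and normalize them. By (14) and diffuseness, the resulting unit vectors in $\mathbb R^d$ have inner products $w_i\cdot w_k/t_*+o(1)$. Call two of them *close* if their inner product exceeds $\tau=4/\sqrt q$.

We use the Kabatiansky–Levenshtein bound [KL78]. For fixed $\tau\le1/2$ and $d\to\infty$, a set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\tau$ has size at most $\exp(O(d\tau^2\ln(1/\tau)))$. For small $c$, this is at most $\sqrt n$.

Greedy selection shows that at most $q\sqrt n$ vertices of $\mathcal U$ have fewer than $q$ close vertices. For almost all $i$, every blockmate $j$ has $w_i\cdot w_j\le2.1\,t_*/\sqrt q$. By (15) and (16), every vertex close to $i$ outranks every blockmate. So no blockmate is among the top $q$.

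*Cosine similarity.* In a regular graph, cosine similarity is proportional to the number of common neighbors. By (G2), almost every vertex has the same neighborhood of radius two as in $\mathbb T$. There, blockmates have at least two common neighbors. Vertices in different blocks have at most one, because every noise edge is a bridge. So all $b-1$ blockmates are ranked first. ∎

## References

[AL07] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electronic Journal of Probability*, 12, 2007.

[Aus25] T. Austin. Annealed almost periodic entropy. arXiv:2507.08909, 2025.

[BBD21] A. Barot, S. Bhamidi, and S. Dhara. Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267, 2021.

[BBKP26] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[Bow10] L. Bowen. The ergodic theory of free group actions: entropy and the f-invariant. *Groups, Geometry, and Dynamics*, 4, 2010.

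[BS19] Á. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. *Annals of Probability*, 47, 2019.

[CGHV15] E. Csóka, B. Gerencsér, V. Harangi, and B. Virág. Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Structures & Algorithms*, 47, 2015.

[CMST20] S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. In *NeurIPS*, 2020.

[DM26] A. Dembo and T. McKenzie. The Gaussian wave for graphs of finite cone type. arXiv:2603.04386, 2026.

[DMW24] A. Davison, S. C. Morgan, and O. G. Ward. Community detection guarantees using embeddings learned by node2vec. In *NeurIPS*, 2024.

[FM17] Z. Fan and A. Montanari. How well do local algorithms solve semidefinite programs? In *STOC*, 2017.

[Fri86] A. Frieze. On large matchings and cycles in sparse random graphs. *Discrete Mathematics*, 59, 1986.

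[Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

[HB24] C. Harker and A. Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. In *ICML*, 2024.

[KL78] G. Kabatiansky and V. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14, 1978.

[Lau96] S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[PAS14] B. Perozzi, R. Al-Rfou, and S. Skiena. DeepWalk: Online learning of social representations. In *KDD*, 2014.

[SLSS22] A. Stolman, C. Levy, C. Seshadhri, and A. Sharma. Classic graph structural features outperform factorization-based graph embedding methods on community labeling. arXiv:2201.08481, 2022.

[SSSG20] C. Seshadhri, A. Sharma, A. Stolman, and A. Goel. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS*, 117, 2020.

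[WI20] T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In *ICML*, 2020.

[Woe00] W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.

[ZT21] Y. Zhang and M. Tang. Exact recovery of community structures using DeepWalk and node2vec. arXiv:2101.07354, 2021.
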